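\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\vop}{vec}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ave}{ave}
\newcommand{\xv}{\boldsymbol}
\newcommand{\xm}{\mathbf}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{\bf A Short Consistency Proof for Spatiotemporal Autoregressive
Models of Areal Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regional shares observed over time can be described by the multivariate
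spatiotemporal autoregression of Eckardt and Otto. Their main theorem
states that its parameters are identifiable and that the Gaussian
quasi-maximum likelihood estimator is consistent. We show that the theorem
is false as stated, because two admissible parameter values can generate
the same law. We then give a one-page proof that, in the stationary ergodic
setting of the original argument, its conclusion holds in every
identifiable case, with almost sure convergence. The proof rests on the
inequality $\log s\le s-1$ and on the ergodic theorem for one matrix of
sample moments. For compositions with at least three parts, we determine
exactly which weight matrices make the original statement true for all
parameter values. Under uniform versions of the assumptions, the same
argument lets the number of regions grow at any rate.
\end{abstract}
{\it Keywords: Spatiotemporal compositional data, identification,
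quasi-maximum likelihood, spatial econometrics}

\section{Introduction}

The shares of property types in a local housing market, or of sectors in a
regional economy, depend both on their own past and on the shares in
neighbouring regions. \citet{EO} model such data by a multivariate
simultaneous autoregression with temporal lags, fitted in log-ratio
coordinates by Gaussian quasi-maximum likelihood (QML). Their main result,
Theorem~3.1, asserts identifiability and consistency under six
assumptions.\footnote{We refer to the arXiv version that allows several
temporal lags. Their Theorem~3.2, on asymptotic normality, is not treated
here.} Its proof bounds the expected likelihood by separate inequalities
for the spatial coefficients and the variance. It then derives a uniform
law of large numbers from stochastic Lipschitz bounds and an
$\varepsilon$-net, and applies an argmax theorem of \citet{NM}.

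This route is standard in spatial econometrics. \citet{Lee} developed the
QML theory for a single cross-section, \citet{YJL} for dynamic panels,
\citet{YL17,YL19} for multivariate systems, and \citet{Otto} for
multivariate volatility models. On identification, \citet{BDF} recover
structural parameters from the reduced form, and \citet{Mart} studies when
the first two moments identify a univariate model. For a weight matrix
$\xm W$, \citet[Lemma~4]{LY} identify the univariate spatial coefficient
when $\xm I$, $\xm W+\xm W^\top$ and $\xm W^\top\xm W$ are linearly
independent. \citet[Proposition~2]{NOT} use the multivariate counterpart,
condition~(I) below, for spatially correlated errors.

This paper corrects the theorem of \citet{EO} and shortens its proof in two
ways. First, we absorb the innovation scale into the spatial filter, so
that one scalar inequality handles all parameters at once. Second, we use
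that the data enter the likelihood only through one sample moment matrix.
This removes the Lipschitz bounds, the net, the uniform law of large
numbers and the argmax theorem. The ingredients are classical. The residual
decomposition and the trace--log-determinant expression already appear in
\citet{EO}, and the latter is the loss function of \citet{JS}. Arguing by
limit points is familiar from \citet{Jennrich}, and treating an estimator
as a function of sample moments from the analysis of moment structures
\citep{Shapiro}. Our contribution is the resulting short proof, together
with the correction and its sharpness.

Two examples show what has to be corrected (Section~\ref{sec:cases}). The
model, the assumptions and the results follow (Section~\ref{sec:theory}),
and a brief discussion closes the paper (Section~\ref{sec:conclusion}). All
proofs are in the Appendix.

\section{Two Cases of Failed Consistency}\label{sec:cases}

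Both cases satisfy all six assumptions of \citet{EO}, which are recalled in
Section~\ref{sec:model}. The number of regions $n$ is fixed, the
innovations are independent standard normal, and the coefficients range
over a small closed ball around the origin. Invertibility and stability
then hold by continuity.

The first case concerns identification. Let $\xm W\ne\xm 0$ be symmetric
with zero diagonal, for example the row-standardised contiguity matrix of a
ring. Let the $n\times2$ coordinate matrix of a three-part composition
follow
\[
\xm Y_t=\xm W\xm Y_t\xm\Psi+\xm E_t,\qquad
\xm\Psi=\begin{pmatrix}0&a\\-a&0\end{pmatrix},
\]
with $a\neq0$ small. The fitted model may contain temporal lags, and
i.i.d.\ standard normal regressors independent of the innovations, all with
true coefficients zero. These variables form independent non-degenerate
Gaussian blocks, so the full-rank assumption holds. Since
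$\xm\Psi^\top\otimes\xm W$ is antisymmetric, the i.i.d.\ centred Gaussian
vectors $\vop(\xm Y_t)$ have precision matrix
\[
(\xm I-\xm\Psi^\top\otimes\xm W)^\top(\xm I-\xm\Psi^\top\otimes\xm W)
=\xm I+a^2\,\xm I_2\otimes\xm W^2 .
\]
Thus $a$ and $-a$ generate the same law, and no estimator is consistent at
both. The original proof overlooks this when it infers $\xm S=\xm S_0$, for
the spatial filters defined below, from the orthogonality of
$\xm S\xm S_0^{-1}$.

The second case concerns ergodicity. \citet{EO} assume it for the
regressors alone, whereas their proof uses it for regressors and responses
jointly. Consider the univariate model
$\xv y_t=\beta\xv x_t+\psi\xm W\xv y_t+\pi\xv y_{t-1}+\xv u_t$ with true
coefficients zero. Put $\xv x_t=\xi\xv u_{t-1}$, where $\xi=\pm1$ is a fair
sign independent of the innovations. Then $\{\xv x_t\}$ is i.i.d.\ standard
normal, $\xv u_t$ is independent of $\xv x_t$ and the past, and
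$(\xv x_t^\top,\xv y_{t-1}^\top)^\top$ has covariance $\xm I$. However, the
likelihood depends on $(\beta,\pi)$ only through $\xi\beta+\pi$. If one
sequence of maximisers is consistent, shifting $(\hat\beta,\hat\pi)$ by
$(\varepsilon,-\xi\varepsilon)$ for a small $\varepsilon>0$ gives another
that is not. We therefore state joint ergodicity explicitly.

\section{Modelling Framework and Consistency}\label{sec:theory}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and
$\|\cdot\|_{\op}$ is the spectral norm. A subscript $0$ marks true values.

\subsection{Compositional panels in coordinates}

A composition with $D$ positive parts is observed in $n$ regions at times
$t=1,\ldots,T$. Its isometric log-ratio coordinates \citep{Egozcue} form an
$n\times p$ matrix $\xm Y_t$, where $p=D-1$. The model is
\[
\xm Y_t=\sum_{i=1}^q\xm X_{t,i}\diag(\xv\beta_i)+\xm W\xm Y_t\xm\Psi
+\sum_{\ell=1}^L\xm Y_{t-\tau_\ell}\xm\Pi_\ell+\xm E_t ,
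\]
with lags $1\le\tau_1<\dots<\tau_L$, regressor matrices $\xm X_{t,i}$ of
size $n\times p$, and one slope per regressor and coordinate. The vector
$\vartheta$ collects the entries of the $\xv\beta_i$, $\xm\Psi$ and the
$\xm\Pi_\ell$. Write $\xm X_t=(\xm X_{t,1},\ldots,\xm X_{t,q})$,
$\xv y_t=\vop(\xm Y_t)$, $\xv u_t=\vop(\xm E_t)$ and
\begin{align*}
\xv z_t&=\big(\vop(\xm X_t)^\top,\xv y_{t-\tau_1}^\top,\ldots,
  \xv y_{t-\tau_L}^\top\big)^\top,
&\xm S&=\xm I_{np}-\xm\Psi^\top\otimes\xm W,\\
\xm P&=\big(\diag(\xv\beta_1),\ldots,\diag(\xv\beta_q),
  \xm\Pi_1^\top,\ldots,\xm\Pi_L^\top\big),
&\xm C&=\xm P\otimes\xm I_n .
\end{align*}
The data then satisfy $\xm S_0\xv y_t=\xm C_0\xv z_t+\xv u_t$.

Let $\ave$ denote the average over the $T^\star=T-\tau_L$ times
$t=\tau_L+1,\ldots,T$, and let $\xv r_t=\xm S\xv y_t-\xm C\xv z_t$. The QML
estimator $\hat\theta_T$ of $\theta=(\vartheta,\sigma^2)$ is any measurable
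maximiser of
\begin{equation}\label{eq:lik}
\log\mathcal L(\theta)=T^\star\Big(\log|\det\xm S|-\frac{np}{2}\log\sigma^2
-\frac1{2\sigma^2}\ave\|\xv r_t\|^2\Big)
\end{equation}
over $\Xi=\Theta\times[\underline\sigma^2,\overline\sigma^2]$, where
$\vartheta_0\in\Theta$ and
$0<\underline\sigma^2<\sigma_0^2<\overline\sigma^2<\infty$.

\subsection{Consistency in the dynamic panel model}\label{sec:model}

The following assumptions are those of \citet{EO}, with their numbering.
The only change is that Assumption~\ref{a2} states the joint stationarity
and ergodicity used in their proof. Accordingly, time runs over
$\mathbb Z$.

\begin{assumption}\label{a1}
The $\xv u_t$ are i.i.d.\ with covariance $\sigma_0^2\xm I_{np}$, and
$\E(\xv u_t\mid\mathcal G_t)=\xv 0$ for
$\mathcal G_t=\sigma\{\xm X_s,\xv u_{s-1}:s\le t\}$. For some $\eta>0$,
$\sup_n\E\|\xv u_t\|^{4+\eta}<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
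The input process $\xv w_t=(\vop(\xm X_t)^\top,\xv u_t^\top)^\top$ is
strictly stationary and ergodic, and $\E\|\xm X_t\|^{4+\eta}<\infty$.
\end{assumption}

Let $\xm F(\vartheta)$ be the block companion matrix whose first block row
has $\xm S^{-1}(\xm\Pi_\ell^\top\otimes\xm I_n)$ in position $\tau_\ell$,
for $\ell=1,\ldots,L$, and zeros elsewhere.

\begin{assumption}\label{a3}
The set $\Theta$ is compact and $\xm S$ is invertible on it. Uniformly in
$\vartheta\in\Theta$ and $n$, the absolute row and column sums of
$\xm S^{-1}$ are bounded, and the spectral radius of $\xm F(\vartheta)$ is
bounded by a constant less than one.
\end{assumption}

The response is the causal solution
\begin{equation}\label{eq:causal}
\xv y_t=\sum_{j\ge0}[\xm F_0^{\,j}]_{11}\,\xm S_0^{-1}
\Big(\sum_{i=1}^q\vop\big(\xm X_{t-j,i}\diag(\xv\beta_{i,0})\big)
+\xv u_{t-j}\Big),
\end{equation}
where $[\,\cdot\,]_{11}$ is the upper left $np\times np$ block. In
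particular, $\xv z_t$ is $\mathcal G_t$-measurable.

\begin{assumption}\label{a4}
The matrix $\xm W\neq\xm 0$ is non-stochastic, has zero diagonal, and has
absolute row and column sums bounded uniformly in $n$.
\end{assumption}

\begin{assumption}\label{a5}
The matrix $\xm\Gamma=\E(\xv z_t\xv z_t^\top)$ is finite and positive
definite.
\end{assumption}

\begin{assumption}\label{a6}
$T\to\infty$, and $n=n(T)$ is non-decreasing.
\end{assumption}

Since $\E\|\xv u_t\|^2=np\sigma_0^2$, the moment bound in
Assumption~\ref{a1} forces $n$ to be bounded. \emph{Under the original
assumptions, $n$ is therefore eventually constant}, and in this subsection
$n$ denotes that constant. \citet{EO} also have growing domains in mind, so
we remove this restriction in Section~\ref{sec:growing}.

The reduced form has coefficient matrix $\xm\Phi=\xm S^{-1}\xm C$ and error
precision $\xm\Lambda=\sigma^{-2}\xm S^\top\xm S$. Let
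\[
\Xi_0=\{\theta\in\Xi:\ \xm\Phi=\xm\Phi_0,\ \xm\Lambda=\xm\Lambda_0\},
\]
and call $\theta_0$ \emph{identifiable} if $\Xi_0=\{\theta_0\}$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{a1} to~\ref{a6}, $\Xi_0$ is the set of maximisers of
$\E\log\mathcal L$, and almost surely every limit point of $\hat\theta_T$
lies in $\Xi_0$. Hence, whenever $\theta_0$ is identifiable,
\[
\hat\vartheta_T\to\vartheta_0,\qquad\hat\sigma_T^2\to\sigma_0^2
\qquad\text{almost surely.}
\]
Each of the following conditions implies identifiability:
\begin{enumerate}
\item[\rm(I)] $\xm I_n$, $\xm W$, $\xm W^\top$ and $\xm W^\top\xm W$ are
linearly independent;
\item[\rm(II)] $\rank\xm P_0=p$.
\end{enumerate}
\end{theorem}

By the first assertion, our notion of identifiability is that of
\citet{EO}, namely unique maximisation of the population objective. It is
part of the conclusion of their theorem. So, under these assumptions,
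Theorem~\ref{th:main} proves that conclusion in every case in which it is
true. It also strengthens convergence in probability to almost sure
convergence, and its proof uses only second moments.

Both conditions are mild. Condition~(II) holds for any weight matrix if one
$\xm\Pi_{\ell,0}$ is non-singular, or if each coordinate has a non-zero
slope. Condition~(I) holds if $\xm W$ is non-negative and not symmetric,
and its columns do not all have the same Euclidean length. Indeed, the
diagonal of a linear relation then eliminates $\xm I_n$ and
$\xm W^\top\xm W$, and $\xm W\ne\pm\xm W^\top$. As a condition on the
weights alone, (I) cannot be improved.

\begin{proposition}\label{pr:sharp}
Let $D\ge3$, and let $\xm W\ne\xm0$ be a fixed matrix with zero diagonal
that violates {\rm(I)}. Then there is a parameter space containing two
distinct values that satisfy Assumptions~\ref{a1} to~\ref{a6} and generate
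the same law of the data.
\end{proposition}

\subsection{Growing spatial domains}\label{sec:growing}

If $n\to\infty$, moments must be normalised by $n$ and the remaining
conditions must hold uniformly. The next assumption replaces
Assumptions~\ref{a2} and~\ref{a5} and the moment bound in
Assumption~\ref{a1}. It does not require stationarity.

\begin{assumption}\label{a7}
There are constants $c,\gamma>0$ and $\rho\in(0,1)$ such that (i) and (ii)
hold for all large $T$, and (iii) holds as $T\to\infty$.
\begin{enumerate}
\item[(i)] (\emph{Moments and stability})
$\sup_t\E\|\xv w_t\|^2\le cn$, and $\|\xm F_0^{\,j}\|_{\op}\le c\rho^j$ for
all $j\ge0$.
\item[(ii)] (\emph{Full rank}) All eigenvalues of
$\xm\Gamma=\ave\E(\xv z_t\xv z_t^\top)$ are at least $\gamma$.
\item[(iii)] (\emph{Ergodic inputs}) For each fixed $i,j\ge0$,
\[
\varepsilon_T(i,j):=\sup_{\|\xm A\|_{\op}\le1}\frac1n\E\Big|\ave\Big(
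\xv w_{t-i}^\top\xm A\xv w_{t-j}
-\E\big(\xv w_{t-i}^\top\xm A\xv w_{t-j}\big)\Big)\Big|\to0 .
\]
\end{enumerate}
\end{assumption}

Assumptions~\ref{a1} to~\ref{a6} imply Assumption~\ref{a7}, by the spectral
radius formula and the $L^1$ ergodic theorem. For arbitrary $n(T)$,
part~(iii) holds if $\sup_{t,n}\E\|\xv w_t/\sqrt n\|^{4+\eta}<\infty$ and
the strong mixing coefficients of $\{\xv w_t\}$ are bounded, for all $n$,
by one sequence $\alpha(h)\to0$. To see this, note that the variables
$\xv w_{t-i}^\top\xm A\xv w_{t-j}/n$ are bounded in $L^r$ for $r=2+\eta/2$.
The inequality of \citet{Davydov} states that
$|\Cov(\zeta,\zeta')|\le12\alpha^{1-2/r}\|\zeta\|_{L^r}\|\zeta'\|_{L^r}$,
where $\alpha$ is the mixing coefficient between $\zeta$ and $\zeta'$. It
gives
\[
\varepsilon_T(i,j)^2\le\frac{c'}{T^\star}
\Big(1+|i-j|+\sum_{h=1}^T\alpha(h)^{1-2/r}\Big)\to0 .
\]
Bounded deterministic regressors are the case $\alpha(h)=0$.

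\begin{theorem}\label{th:growing}
Suppose that Assumption~\ref{a1} holds without its moment bound, and that
Assumptions~\ref{a3}, \ref{a4}, \ref{a6} and~\ref{a7} hold. Then
$\E\,\delta_n(\hat\theta_T)^2\to0$, where
\[
\delta_n(\theta)=n^{-1/2}\big(\|\xm\Phi-\xm\Phi_0\|^2
+\|\xm\Lambda-\xm\Lambda_0\|^2\big)^{1/2}.
\]
Hence $\hat\theta_T\xrightarrow{p}\theta_0$ whenever $\theta_0$ is
uniformly identifiable, meaning that
$\liminf_T\inf_{\|\theta-\theta_0\|\ge\varepsilon}\delta_n(\theta)>0$ for
every $\varepsilon>0$. This is the case if, for some $\gamma>0$, one of the
following holds for all large $T$:
\begin{enumerate}
\item[\rm(I$'$)]
$\|a_1\xm I_n+a_2\xm W+a_3\xm W^\top+a_4\xm W^\top\xm W\|^2
\ge\gamma n\|\xv a\|^2$ for all $\xv a\in\mathbb R^4$;
\item[\rm(II$'$)] $\rank\xm P_0=p$ and $\|\xm W\|^2\ge\gamma n$.
\end{enumerate}
\end{theorem}

For fixed $n$, these conditions reduce to (I) and (II). The bound on
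$\|\xm W\|$ in (II$'$) holds for row-standardised weights with a bounded
number of neighbours per region. The growth of $n(T)$ is not restricted,
and the innovations need only be uncorrelated across regions.

\section{Conclusion}\label{sec:conclusion}

The consistency theorem of \citet{EO} cannot be proved as stated, since its
assumptions give neither identifiability nor joint ergodicity. With these
in place, it follows from a scalar inequality and the convergence of one
moment matrix. For applications, the correction matters when the weights
satisfy a linear relation, such as symmetry, and the lag and regression
coefficients together have rank below $D-1$. Inference close to such
configurations deserves further study.

\section*{Appendix}
\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We compute the population objective, pass to the limit in the sample
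objective, and check the two conditions.

\medskip\noindent\textbf{Step 1: The population objective.}
Put $\xv v_t=(\xv u_t^\top/\sigma_0,\ \xv z_t^\top)^\top$ and
$\hat{\xm V}=\ave\xv v_t\xv v_t^\top$. Since $\xv z_t$ is
$\mathcal G_t$-measurable, Assumption~\ref{a1} shows that
$\xm V=\E\hat{\xm V}$ is block diagonal with blocks $\xm I_{np}$ and
$\xm\Gamma$. Substituting $\xv y_t=\xm\Phi_0\xv z_t+\xm S_0^{-1}\xv u_t$
into the residual gives
\[
\frac{\xv r_t}{\sigma}=\xm N\xv v_t,\qquad \xm N=(\xm K,\xm H),\qquad
\xm K=\frac{\sigma_0}{\sigma}\xm S\xm S_0^{-1},\qquad
\xm H=\frac1\sigma\xm S(\xm\Phi_0-\xm\Phi).
\]
By \eqref{eq:lik}, up to a deterministic constant free of $\theta$, the
quantity $-2\log\mathcal L(\theta)/T^\star$ equals
\[
f(\theta,\hat{\xm V})=\tr(\xm N\hat{\xm V}\xm N^\top)-2\log|\det\xm K| ,
\]
whose expectation is $f(\theta,\xm V)$. Let $s_1,\ldots,s_{np}>0$ be the
singular values of $\xm K$. As $\xm N=(\xm I,\xm 0)$ at $\theta_0$, and
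$\log s\le s-1$,
\begin{equation}\label{eq:key}
\begin{aligned}
f(\theta,\xm V)-f(\theta_0,\xm V)
&=\sum_i(s_i^2-1-2\log s_i)+\|\xm H\xm\Gamma^{1/2}\|^2\\
&\ge\sum_i(s_i-1)^2+\|\xm H\xm\Gamma^{1/2}\|^2 .
\end{aligned}
\end{equation}
Because $\xm\Gamma$ is positive definite, this difference is zero if
$\xm K^\top\xm K=\xm I$ and $\xm H=\xm0$, and is positive otherwise. These
two equations say that $\xm\Lambda=\xm\Lambda_0$ and $\xm\Phi=\xm\Phi_0$.
Thus $\Xi_0$ is the set of minimisers of $f(\cdot,\xm V)$.

\medskip\noindent\textbf{Step 2: Consistency.}
By \eqref{eq:causal}, $\xv v_t$ is a fixed measurable function of
$(\xv w_t,\xv w_{t-1},\ldots)$, so it is stationary and ergodic. The
ergodic theorem gives $\hat{\xm V}\to\xm V$ almost surely. On this event,
let $\theta^*\in\Xi$ be the limit of a subsequence of $\hat\theta_T$. The
function $f$ is jointly continuous, and
$f(\hat\theta_T,\hat{\xm V})\le f(\theta_0,\hat{\xm V})$. Hence
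$f(\theta^*,\xm V)\le f(\theta_0,\xm V)$, and $\theta^*\in\Xi_0$ by Step~1.
If $\Xi_0=\{\theta_0\}$, compactness of $\Xi$ gives
$\hat\theta_T\to\theta_0$.

\medskip\noindent\textbf{Step 3: Identification.}
Let $\theta\in\Xi_0$. Under (I), compare the coefficients of $\xm I_n$ and
$\xm W$ in
\begin{equation}\label{eq:I}
\xm\Lambda=\sigma^{-2}\big(\xm I_p\otimes\xm I_n-\xm\Psi^\top\otimes\xm W
-\xm\Psi\otimes\xm W^\top+\xm\Psi\xm\Psi^\top\otimes\xm W^\top\xm W\big)
\end{equation}
with those in $\xm\Lambda_0$. This gives $\sigma^2=\sigma_0^2$ and
$\xm\Psi=\xm\Psi_0$. Under (II), choose $\xm R$ with
$\xm P_0\xm R=\xm I_p$ and put $\xm U=\xm P\xm R$. Then
\begin{equation}\label{eq:II}
\begin{aligned}
\xm S(\xm\Phi_0-\xm\Phi)(\xm R\otimes\xm I_n)\xm S_0
&=\xm S-(\xm U\otimes\xm I_n)\xm S_0\\
&=(\xm I_p-\xm U)\otimes\xm I_n
-(\xm\Psi^\top-\xm U\xm\Psi_0^\top)\otimes\xm W .
\end{aligned}
\end{equation}
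The left side vanishes, and $\xm I_n$ and $\xm W$ are linearly independent
by Assumption~\ref{a4}. So $\xm U=\xm I_p$ and $\xm\Psi=\xm\Psi_0$. In both
cases $\xm S=\xm S_0$. Now $\xm\Phi=\xm\Phi_0$ gives $\xm P=\xm P_0$, and
$\xm\Lambda=\xm\Lambda_0$ gives $\sigma^2=\sigma_0^2$. Hence
$\theta=\theta_0$.
\end{proof}

\begin{remark}
Starting the recursion from other initial values changes $\xv z_t$ by a
term that tends to zero, by Assumption~\ref{a3}. By the Cauchy--Schwarz
inequality, the limit of $\hat{\xm V}$ is unchanged, so Step~2 still
applies.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Take $\xm P=\xm 0$, Gaussian innovations, and i.i.d.\ standard normal
regressors independent of them. It suffices to find two distinct pairs
$(\xm\Psi,\sigma^2)$ with invertible $\xm S$ and the same $\xm\Lambda$.
They generate the same law, and all assumptions hold when $\Theta$ consists
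of the two coefficient vectors and the variance interval is wide enough.

If $\xm W=\xm W^\top$, take $\xm\Psi\neq\xm0$ antisymmetric, which is
possible as $p\ge2$. If $\xm W=-\xm W^\top$, take $\xm\Psi=\xm I_p$. In
both cases $\xm\Psi^\top\otimes\xm W$ is antisymmetric. So $\xm S$ is
invertible, $\xm S^\top\xm S=\xm I-(\xm\Psi^\top\otimes\xm W)^2$, and the
pairs $(\pm\xm\Psi,1)$ suffice.

Otherwise $\xm I_n,\xm W,\xm W^\top$ are linearly independent, because
$\tr\xm W=0$ and $\|\xm W\|=\|\xm W^\top\|\ne0$. As (I) fails, the matrix
$\xm W^\top\xm W$ lies in their span. By symmetry it equals
$a\xm I_n+b(\xm W+\xm W^\top)$, and taking traces gives $a>0$. For
$\xm\Psi=\psi\xm I_p$ and $\sigma^2=1+a\psi^2$, equation \eqref{eq:I}
becomes
\[
\xm\Lambda=\xm I_p\otimes\big(\xm I_n-h(\psi)(\xm W+\xm W^\top)\big),
\qquad h(\psi)=\frac{\psi-b\psi^2}{1+a\psi^2}.
\]
The equation $h(\psi)=\kappa$ reads $(a\kappa+b)\psi^2-\psi+\kappa=0$. It
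has two distinct real roots for all small $\kappa\ne-b/a$. Only finitely
many $\psi$ make $\xm I_n-\psi\xm W$ singular, and each of them excludes
one value of $\kappa$. Any remaining $\kappa$ gives the two pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:growing}]
We repeat the three steps with bounds. Here $c$ denotes constants
independent of $\theta$, $n$ and $T$. The squared spectral norm of a matrix
is at most the product of its largest absolute row and column sums. Hence
$\xm W$, $\xm S$, $\xm S^{-1}$, $\xm C$ and $\xm K$ have spectral norms at
most $c$.

\medskip\noindent\textbf{Step 1: The population objective.}
The derivation of \eqref{eq:key} remains valid with the $\xm\Gamma$ of
Assumption~\ref{a7}(ii). Moreover,
\[
\xm\Phi_0-\xm\Phi=\sigma\xm S^{-1}\xm H,\qquad
\xm\Lambda-\xm\Lambda_0
=\sigma_0^{-2}\xm S_0^\top(\xm K^\top\xm K-\xm I)\xm S_0 .
\]
We have $\gamma\|\xm H\|^2\le\|\xm H\xm\Gamma^{1/2}\|^2$ and
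$\|\xm K^\top\xm K-\xm I\|^2=\sum_i(s_i^2-1)^2\le c\sum_i(s_i-1)^2$.
Together with \eqref{eq:key} and
$f(\hat\theta_T,\hat{\xm V})\le f(\theta_0,\hat{\xm V})$, this yields
\begin{equation}\label{eq:basic}
n\,\delta_n(\hat\theta_T)^2
\le c\big(f(\hat\theta_T,\xm V)-f(\theta_0,\xm V)\big)
\le2c\sup_{\theta\in\Xi}\big|f(\theta,\hat{\xm V})-f(\theta,\xm V)\big| .
\end{equation}

\medskip\noindent\textbf{Step 2: Consistency.}
The last difference in \eqref{eq:basic} equals
$\sigma^{-2}\ave(\|\xv r_t\|^2-\E\|\xv r_t\|^2)$. The residual $\xv r_t$ is
a linear combination of a fixed number of vectors $\xv g_{t,k}$, with
coefficients bounded on $\Theta$. Each $\xv g_{t,k}$ is $\xv y_t$,
$(\xm M\otimes\xm W)\xv y_t$ or $(\xm M\otimes\xm I_n)\xv z_t$, where
$\xm M$ has one entry equal to one and all others zero. By
\eqref{eq:causal} and Assumption~\ref{a7}(i),
\[
\xv g_{t,k}=\sum_{j\ge0}\xm A_{k,j}\xv w_{t-j}\quad\text{in }L^2,
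\qquad\|\xm A_{k,j}\|_{\op}\le c\rho^j ,
\]
with deterministic $\xm A_{k,j}$ that do not depend on $\theta$ or $t$.
Expanding the products $\xv g_{t,k}^\top\xv g_{t,k'}$ and taking
expectations in \eqref{eq:basic} gives
\[
\E\,\delta_n(\hat\theta_T)^2
\le\frac cn\,\E\sup_{\theta\in\Xi}
\big|f(\theta,\hat{\xm V})-f(\theta,\xm V)\big|
\le c\sum_{i,j\ge0}\rho^{i+j}\varepsilon_T(i,j).
\]
The Cauchy--Schwarz inequality gives $\varepsilon_T(i,j)\le c$. The sum
therefore tends to zero by Assumption~\ref{a7}(iii) and dominated
convergence. Under uniform identifiability, Markov's inequality gives
$\hat\theta_T\xrightarrow{p}\theta_0$.

\medskip\noindent\textbf{Step 3: Identification.}
It suffices to show $\|\theta-\theta_0\|\le c\delta$, where
$\delta=\delta_n(\theta)$. Apply (I$'$) to each $n\times n$ block of
$\xm\Lambda-\xm\Lambda_0$. By \eqref{eq:I},
\[
|\sigma^{-2}-\sigma_0^{-2}|^2
+\|\sigma^{-2}\xm\Psi-\sigma_0^{-2}\xm\Psi_0\|^2
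\le\frac{\|\xm\Lambda-\xm\Lambda_0\|^2}{\gamma n}\le c\delta^2 .
\]
Under (II$'$), take squared norms in \eqref{eq:II}. The two Kronecker
products on its right side are orthogonal since $\tr\xm W=0$, so
\[
\|\xm I_p-\xm U\|^2+\gamma\|\xm\Psi^\top-\xm U\xm\Psi_0^\top\|^2
\le c\delta^2 .
\]
In both cases $\|\xm\Psi-\xm\Psi_0\|\le c\delta$, and so
$\|\xm S-\xm S_0\|\le c\sqrt n\,\delta$. The right sides of
\begin{align*}
(\xm P-\xm P_0)\otimes\xm I_n
&=\xm S(\xm\Phi-\xm\Phi_0)+(\xm S-\xm S_0)\xm\Phi_0,\\
(\sigma^{-2}-\sigma_0^{-2})\,\xm S_0^\top\xm S_0
&=\xm\Lambda-\xm\Lambda_0-\sigma^{-2}(\xm S^\top\xm S-\xm S_0^\top\xm S_0)
\end{align*}
thus have norm at most $c\sqrt n\,\delta$. As $\xm S_0$ has unit diagonal,
$\|\xm S_0^\top\xm S_0\|\ge\sqrt n$. Hence
$\|\xm P-\xm P_0\|+|\sigma^2-\sigma_0^2|\le c\delta$.
\end{proof}

\begin{remark}
An intercept repeats a coordinate of $\xv z_t$ and so violates
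Assumption~\ref{a5}, here as in \citet{EO}. Under (I$'$), consistency
persists if Assumption~\ref{a7}(ii) is weakened to non-collinearity of the
pooled regressors, that is,
\[
\|(\xm C-\xm C_0)\xm\Gamma^{1/2}\|^2\ge\gamma n\|\xm P-\xm P_0\|^2
\qquad\text{for all }\vartheta\in\Theta .
\]
Indeed, part~(ii) was used only to pass from $\xm H\xm\Gamma^{1/2}$ to
$\xm H$. At $\hat\theta_T$, the norms $\|\xm\Lambda-\xm\Lambda_0\|$ and
$\|\xm H\xm\Gamma^{1/2}\|$ are still $o_p(\sqrt n)$. So $\hat\sigma_T^2$
and $\hat{\xm\Psi}$ are consistent, by the first display of Step~3. Since
$\tr\xm\Gamma\le cn$ by \eqref{eq:causal} and Assumption~\ref{a7}(i), the
matrix
$(\xm C_0-\xm C)\xm\Gamma^{1/2}
=\sigma\xm H\xm\Gamma^{1/2}-(\xm S-\xm S_0)\xm\Phi_0\xm\Gamma^{1/2}$
has norm $o_p(\sqrt n)$ at $\hat\theta_T$. Hence
$\hat{\xm P}\xrightarrow{p}\xm P_0$.
\end{remark}

\end{document}
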